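# An Elementary Proof That Most One-Parametric Linear Optimization Problems Are Regular

Claude

*Autonomous unpublished manuscript*

We consider linear programs whose coefficients are $C^1$-functions of one real parameter. D. D. Pateva's theorem states that the problems which are regular in the sense of M. Kojima are generic, in both the weak and the strong $C^1$-topology on the coefficients. We give a short proof based on one observation: a problem is regular whenever the product of the minors of its data has only simple zeros. The proof also shows that the regular problems contain an open and dense set in the strong topology.

## 0. Introduction

Kojima [4] wrote the Karush–Kuhn–Tucker conditions as an equation $H=0$ with a piecewise differentiable mapping $H$. A one-parametric problem is called regular if $0$ is a regular value of $H$ on every face of the underlying subdivision [5]. This is a standard assumption in structural analysis and in path-following. Pateva [6, Theorems 2.2 and 2.3] proved that it holds generically for linear problems with $C^1$-coefficients.

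Her proof uses a perturbation lemma of Sard type from [8], a classification of the stationary solutions into four types, the implicit function theorem in Banach spaces for each type, and a partition of unity. The classification can be bypassed by smoothing the data and combining Sard's theorem on each face with a compactness argument. This is the shortest earlier route known to us, but it leaves the main difficulty inside Sard's theorem in several variables. The related genericity results in [2, 3, 9] also rest on Sard's theorem or on transversality.

Here none of these tools is needed. We eliminate the variables and the multipliers at the outset and work with a single real function of the parameter. Linear algebra shows that the problem is regular if this function has only simple zeros. That condition is open on compact intervals, and it is dense by the Weierstrass approximation theorem and Bézout's identity. Since it involves no unbounded variables other than the parameter, it even defines an open and dense set in the strong topology. The set of all regular problems need not be open (Remark 2.5).

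Several ingredients are old. Nonvanishing minors are the classical nondegeneracy condition for a fixed linear program. Paths of matrices along which one determinant vanishes at a time are familiar from mutations of oriented matroids (cf. [7]). Lemma 1.5 is the usual discriminant argument of Bertini type, and the exhaustion by compact sets is standard and occurs in [6]. Our contribution is the regularity criterion of Lemma 2.2 and the proof built on it, which we have not found in the literature.

## 1. Preliminaries

Fix $n\ge 1$ and $l,m\ge 0$. The data of a linear program are a row $c\in\mathbb R^n$, a matrix $A$ with rows $a_1,\dots,a_{l+m}\in\mathbb R^n$, and a column $b\in\mathbb R^{l+m}$. Together they form a point of $\mathbb R^N$, where $N=n+(l+m)(n+1)$. Put $\mathfrak L=C^1(\mathbb R,\mathbb R^N)$. Each $\sigma=(c,A,b)\in\mathfrak L$ defines the problem

$$PL_\sigma(t):\quad \min\{c(t)x:\ a_i(t)x=b_i(t)\ \ (i\le l),\quad a_i(t)x\le b_i(t)\ \ (i>l)\}.$$

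With $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=\min\{\alpha,0\}$, its Kojima mapping is

$$H_\sigma(x,y,t)=\begin{cases}c(t)^T+\sum_{i\le l}y_ia_i(t)^T+\sum_{i>l}y_i^+a_i(t)^T,\\ b_i(t)-a_i(t)x & (i\le l),\\ y_i^-+b_i(t)-a_i(t)x & (i>l).\end{cases}$$

The signs of the $y_i$, $i>l$, subdivide the $(x,y,t)$-space into cells. The faces of the cells, including the cells themselves, correspond to index sets $\{1,\dots,l\}\subseteq I\subseteq J\subseteq\{1,\dots,l+m\}$. If $K$ denotes the complement of $J$, the face is given by

$$y_i\ge 0\ \ (i\in I,\ i>l),\qquad y_i=0\ \ (i\in J\setminus I),\qquad y_i\le 0\ \ (i\in K).$$

On this face $H_\sigma$ coincides, up to the order of its components, with the $C^1$-mapping

$$G_{I,J}(y_I,x,y_K,t)=\begin{pmatrix}A_I(t)^Ty_I+c(t)^T\\ b_J(t)-A_J(t)x\\ y_K+b_K(t)-A_K(t)x\end{pmatrix},$$

where an index set as a subscript selects rows.

**Definition 1.1** ([5], [6]). The problem $PL_\sigma(t)$ is *regular* if, for every face, the Jacobian of $G_{I,J}$ has rank $n+l+m$ at each zero of $G_{I,J}$ in that face. The set of such $\sigma$ is denoted by $\mathcal K$.

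We shall verify the rank condition at all zeros of $G_{I,J}$, whatever the signs of $y$. The open neighbourhoods in the formulation of [6, Definition 1.4] can therefore be taken to be the whole space.

**Definition 1.2.** The *weak topology* on $\mathfrak L$ is that of uniform convergence of $\sigma$ and $\sigma'$ on compact intervals. The *strong topology* has the basic neighbourhoods

$$V_\varepsilon(\sigma)=\{\tilde\sigma:\ |\tilde\sigma(t)-\sigma(t)|<\varepsilon(t),\ \ |\tilde\sigma'(t)-\sigma'(t)|<\varepsilon(t)\ \text{ for all } t\},$$

where $\varepsilon$ is positive and continuous and $|\cdot|$ is the maximum norm. A set is *generic* if it contains a countable intersection of open and dense sets.

The strong topology is finer than the weak one. Both make $\mathfrak L$ a Baire space [1, Chapter 2, §4], so generic sets are dense.

**Remark 1.3.** In [6] the weak topology is placed on the functions $c(t)x$ and $a_i(t)x-b_i(t)$ of $(x,t)$. Evaluation at $x=0$ and at the unit vectors shows that it agrees with ours. The strong topology must be placed on the coefficients, which form the space $\mathfrak{LL}$ of [6]. Indeed, the strong topology for functions of $(x,t)$ is discrete on the functions affine in $x$, as the choice $\varepsilon=1/(1+|x|)$ shows.

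A zero $\bar t$ of a $C^1$-function $\varphi$ is *simple* if $\varphi'(\bar t)\neq0$. Minors are taken of all orders $\ge 1$ and are distinguished by their positions. A matrix may have no rows or no columns.

**Lemma 1.4.** *Let $X(t)=(M(t),r(t))$ be a $C^1$-matrix with last column $r(t)$, and let $M(\bar t)z+r(\bar t)=0$. Suppose that at most one minor of $X$ vanishes at $\bar t$, and that such a zero is simple. If the rows of $M(\bar t)$ are linearly dependent, then $X$ is square, $\det X(\bar t)=0$, and the matrix*

$$\bigl(M(\bar t),\ M'(\bar t)z+r'(\bar t)\bigr)$$

*is nonsingular.*

*Proof.* Let $\rho$ be the rank of $M(\bar t)$. It is also the rank of $X(\bar t)$, since $r(\bar t)=-M(\bar t)z$. The matrix $X$ has at least $\rho+1$ rows and at least $\rho+1$ columns, and all its minors of order $\rho+1$ vanish at $\bar t$. Hence there is only one such minor. This means that $X$ is square of order $\rho+1$, and $\bar t$ is a simple zero of $\det X$.

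Column operations give $\det X(t)=\det\bigl(M(t),\,M(t)z+r(t)\bigr)$. Differentiate column by column. The last column vanishes at $\bar t$, so only one term survives:

$$0\ne(\det X)'(\bar t)=\det\bigl(M(\bar t),\ M'(\bar t)z+r'(\bar t)\bigr).\qquad\blacksquare$$

**Lemma 1.5.** *Let $\Delta$ be a nonzero square-free polynomial on $\mathbb R^N$, and let $p:\mathbb R\to\mathbb R^N$ be a polynomial curve. For a dense set of $v\in\mathbb R^N$, the function $t\mapsto\Delta(p(t)+v)$ has only simple zeros.*

*Proof.* The substitution $(v,t)\mapsto(v+p(t),t)$ is an automorphism of the ring $\mathbb R[v,t]$. Therefore $F(v,t)=\Delta(v+p(t))$ is square-free in this ring. By Gauss's lemma it remains square-free in $\mathbb R(v)[t]$, and so it is coprime there to $\partial F/\partial t$. Clearing denominators in Bézout's identity gives

$$\alpha F+\beta\,\frac{\partial F}{\partial t}=R(v),\qquad \alpha,\beta\in\mathbb R[v,t],\quad 0\ne R\in\mathbb R[v].$$

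If $v$ lies in the dense set $\{R\neq0\}$, then $F(v,\cdot)$ and its derivative have no common zero. ∎

## 2. Genericity of the regular problems

**Definition 2.1.** Regard the $N$ entries of $(c,A,b)$ as indeterminates. Let $\Delta$ be the product of all minors of the two matrices

$$\begin{pmatrix}c\\ A\end{pmatrix}\qquad\text{and}\qquad (A,\ b),$$

where the minors of $A$, which occur in both, are taken only once. Put

$$\mathcal S=\{\sigma\in\mathfrak L:\ \Delta\circ\sigma\text{ has only simple zeros}\}.$$

The polynomial $\Delta$ is square-free. Its factors involve different sets of indeterminates, so no two are proportional, and each is irreducible by the following classical argument. A determinant has degree one in the entries of any row or column. In a factorization into two factors, each row and each column therefore occurs in only one factor. Every row meets every column, so they all occur in the same factor, and the other factor is constant.

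**Lemma 2.2.** $\mathcal S\subseteq\mathcal K$.

*Proof.* Let $\sigma\in\mathcal S$ and let $(y_I,x,y_K,\bar t)$ be a zero of some $G_{I,J}$. By the product rule, at most one factor of $\Delta\circ\sigma$ vanishes at $\bar t$, and such a zero is simple.

The first two blocks of the equation $G_{I,J}=0$ are linear systems in $y_I$ and in $x$, with augmented matrices

$$X_1=(M_1,r_1)=(A_I^T,\ c^T),\qquad X_2=(M_2,r_2)=(-A_J,\ b_J).$$

Distinct minors of $X_i$ are, up to sign, distinct factors of $\Delta$, so Lemma 1.4 applies to both systems. Evaluate everything at $\bar t$ and put $u_1=M_1'y_I+r_1'$ and $u_2=M_2'x+r_2'$. We obtain two facts.

(i) Each matrix $(M_i,u_i)$ has linearly independent rows. This is trivial if $M_i$ has independent rows, and it follows from Lemma 1.4 otherwise.

(ii) At least one of $M_1$, $M_2$ has linearly independent rows. Otherwise Lemma 1.4 would give two vanishing factors $\det X_1$ and $\det X_2$. They are distinct, because only the first involves $c$.

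With $E$ the identity matrix, the Jacobian with respect to $(y_I,x,y_K,t)$ is

$$DG_{I,J}=\begin{pmatrix}M_1&0&0&u_1\\ 0&M_2&0&u_2\\ 0&-A_K&E&*\end{pmatrix}.$$

Suppose that a row vector $(w_1,w_2,w_3)$ annihilates it. The third block column gives $w_3=0$, and then

$$w_1M_1=0,\qquad w_2M_2=0,\qquad w_1u_1+w_2u_2=0.$$

By (ii), one of $w_1,w_2$ is zero. The other then annihilates the corresponding matrix $(M_i,u_i)$, and is zero by (i). Thus the Jacobian has rank $n+l+m$. ∎

**Theorem 2.3** (Pateva). *The set $\mathcal K$ is generic in $\mathfrak L$ with respect to the weak topology and with respect to the strong topology.*

*Proof.* For $k=1,2,\dots$, let $\mathcal S_k$ consist of those $\sigma$ for which all zeros of $\Delta\circ\sigma$ in $[-k,k]$ are simple. By Lemma 2.2, $\bigcap_k\mathcal S_k=\mathcal S\subseteq\mathcal K$. It suffices to show that $\mathcal S_k$ is weakly open and strongly dense, since it is then open and dense in both topologies.

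*Openness.* We have $\sigma\in\mathcal S_k$ exactly when

$$\min_{|t|\le k}\bigl(|(\Delta\circ\sigma)(t)|+|(\Delta\circ\sigma)'(t)|\bigr)>0,$$

and this minimum depends continuously on $\sigma$ in the weak topology.

*Density.* Let a neighbourhood $V_\varepsilon(\sigma)$ be given, and put $B=[-k-1,k+1]$. Approximating $\sigma'$ by the Weierstrass theorem and integrating, we find polynomial curves $p_\nu$ which converge to $\sigma$ in the $C^1$-norm on $B$. By Lemma 1.5, after adding constants which tend to zero, we may assume that $p_\nu\in\mathcal S$.

Choose a $C^1$-function $\chi$ which equals $1$ near $[-k,k]$ and $0$ outside $B$, and put

$$\sigma_\nu=\sigma+\chi\,(p_\nu-\sigma).$$

Near $[-k,k]$ we have $\sigma_\nu=p_\nu$, so $\sigma_\nu\in\mathcal S_k$. Outside $B$ we have $\sigma_\nu=\sigma$. On $B$ the curves $\sigma_\nu$ converge to $\sigma$ in the $C^1$-norm, and $\varepsilon$ has a positive minimum there. Hence $\sigma_\nu\in V_\varepsilon(\sigma)$ for large $\nu$. ∎

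**Theorem 2.4.** *The subset $\mathcal S$ of $\mathcal K$ is open and dense in the strong topology.*

*Proof.* Density follows from the preceding proof and the Baire property. For openness, consider the nonempty closed set

$$Z=\{(u,w)\in\mathbb R^N\times\mathbb R^N:\ \Delta(u)=0,\ D\Delta(u)w=0\}.$$

A curve $\sigma$ belongs to $\mathcal S$ exactly when $(\sigma(t),\sigma'(t))\notin Z$ for all $t$. In that case the distance $\varepsilon(t)$ from $(\sigma(t),\sigma'(t))$ to $Z$ in the maximum norm is positive and continuous, and $V_\varepsilon(\sigma)\subseteq\mathcal S$. ∎

**Remark 2.5.** The proof of [6, Theorem 2.3] asserts that $\mathcal K$ itself is strongly open. This is not part of that theorem's statement, and it fails in general. Take $n=1$, $l=0$, $m=2$ and

$$\min\{x:\ -\delta(t)x\le-1,\ \ -\delta(t)x\le-1\}.$$

For $\delta\equiv0$ the first component of $H_\sigma$ is identically $1$, so the problem is regular. Every strong neighbourhood of it contains a problem of this form with $\delta(0)>0$. That problem has the zero $t=0$, $x=1/\delta(0)$, $y_1=y_2=1/(2\delta(0))$, at which the Jacobian has two equal rows. Theorem 2.4 is a valid substitute for the assertion.

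**Remark 2.6.** Pateva also observes, by means of examples, that none of her four types of stationary solutions [6, Definition 2.1] can be excluded generically [6, Remark 2.4]. One example with $n=1$, $l=0$, $m=2$ shows this for all four types:

$$\min\{(t-1)x:\ x\le0,\ \ x\le t\}.$$

For all data sufficiently $C^1$-close to these on $[-1,2]$, we have $a_1,a_2>0$ there, $b_2/a_2-b_1/a_1$ has a simple zero $t_0$ near $0$, and $c$ has a simple zero $t_1$ near $1$. The stationary solution $x=b_1/a_1$ is then

- of Type 1 for $t_0<t<t_1$ (one active constraint, positive multiplier),
- of Type 2 at $t_1$ (one active constraint, zero multiplier),
- of Type 4 at $t_0$ (two active constraints).

At $t_1$ every $x<b_1/a_1$ is a stationary solution of Type 3 (no active constraint). Thus all four types occur throughout a nonempty weakly open set, and every set that is generic in either topology meets it.

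## References

1. M. W. Hirsch. *Differential Topology.* Springer, New York, 1976.
2. X. Jiang, C. He, M. Hong, S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.
3. H. Th. Jongen, P. Jonker, F. Twilt. Critical sets in parametric optimization. *Math. Programming*, **34**, 1986, 333–353.
4. M. Kojima. Strongly stable stationary solutions in nonlinear programs. In: *Analysis and Computation of Fixed Points* (ed. S. M. Robinson). Academic Press, New York, 1980, 93–138.
5. M. Kojima, R. Hirabayashi. Continuous deformation of nonlinear programs. *Math. Programming Study*, **21**, 1984, 150–198.
6. D. D. Pateva. Most of the one-parametric linear optimization problems are regular. *Mathematica Balkanica (N.S.)*, **4**, 1990, Fasc. 4.
7. J.-P. Roudneff, B. Sturmfels. Simplicial cells in arrangements and mutations of oriented matroids. *Geom. Dedicata*, **27**, 1988, 153–170.
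8. J. Rückmann. *Einparametrische nichtlineare Optimierungsprobleme: Strukturuntersuchungen und eine Verallgemeinerung des Einbettungsprinzips.* Dissertation A, Leipzig, 1988.
9. G. Still. *Genericity in linear algebra and analysis with applications to optimization.* Report, Optimization Online, 2019.
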